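\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\hv}{\widehat{v}}
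\newcommand{\hz}{\widehat{z}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\paragraph}[1]{\smallskip\noindent{\bf #1}~}
\allowdisplaybreaks

\begin{document}

\title{Byzantine-Resilient SGD in High Dimensions\\ at Almost the Cost of Plain SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider distributed stochastic gradient descent (SGD) in $\R^d$ with a master and $R$ workers that hold heterogeneous data. In every round, an adaptive adversary inspects all gradients and overwrites an $\eps$ fraction of its choice. The best possible error is governed by the largest eigenvalue $s^2$ of the second-moment matrix of the gradient deviations, which can be $d$ times smaller than its trace $S^2$. Known methods reach this error by spending a batch of at least $S^2/s^2$ gradients on each step.

We show that it can be reached with almost the rounds, the time and the memory of plain SGD, all at once. For any $\eps$ bounded away from $\frac12$ and any convex $G$-Lipschitz objective, our algorithm has excess loss
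\[
O\Big(D\Big(s\sqrt{\eps}+\frac{G}{\sqrt T}+N^{o(1)}\frac{S}{\sqrt{RT}}\Big)\Big),\qquad N=dRT,
\]
after $T$ rounds, where $D$ bounds the initial distance to a minimizer. The master keeps $dN^{o(1)}$ numbers between rounds and performs $dN^{o(1)}$ operations per received gradient. Each term of the bound is optimal, apart from the factor $N^{o(1)}$. We also obtain accelerated, strongly-convex and non-convex rates.

The algorithm never estimates a single gradient accurately. It estimates sums of gradients over dyadic blocks of rounds, using one-pass spectral filters whose randomness affects no iterate until their block has ended. A deterministic lemma shows that such delayed estimates suffice for optimization.
\end{abstract}

\section{Introduction}\label{sec:intro}
Stochastic gradient descent (SGD) \cite{RM51} scales to large models because it needs little: one noisy gradient per step, memory for a few vectors, and time linear in the dimension $d$. In a master-worker system, the master averages the workers' gradients and keeps all of these properties. Averaging fails when some workers are Byzantine \cite{LSP82}, that is, when they may send arbitrary messages. Aggregation rules based on Euclidean distances repair this cheaply, but in high dimensions their error can exceed the optimum by a factor of $\sqrt d$. Spectral filters from robust statistics remove that factor, provided they are given on the order of $d$ gradients taken at the same point.

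Data and Diggavi \cite{DD20} applied such a filter to SGD on heterogeneous data, against a \emph{mobile} adversary that may corrupt different workers in different rounds. With $R$ workers, mini-batch size $b$ and variance $\sigma^2$, their squared error contains a term $\sigma^2d/(bR)$ that does not decay with time. They control it by enlarging the mini-batch, and they ask for a cheaper decoder and for a corruption threshold above $\frac14$. This leads to the question that we address: does optimal resilience in high dimensions force us to give up the efficiency of SGD? We show that, up to sub-polynomial factors, it does not.

\subsection{Our contributions}
Let $s^2$ and $S^2$ bound the largest eigenvalue and the trace of the matrix that describes how the workers' stochastic gradients deviate from the global gradient (Assumption~\ref{ass:scatter}). This matrix accounts for both sampling noise and heterogeneity.
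\begin{itemize}
\item We give an algorithm with the optimal error floor, that of a gradient bias $O(s\sqrt\eps)$. Its convergence rate, running time and memory match those of SGD without an adversary, up to sub-polynomial factors. It works with any mini-batch size, with as few as three workers, and for any $\eps$ bounded away from $\frac12$. Theorem~\ref{thm:main} covers convex, strongly-convex and non-convex objectives, smooth or not.
\item We reduce optimization to estimating \emph{sums} of gradients taken at different points (Lemma~\ref{lem:dyadic}). The reduction is deterministic. The estimation errors may be biased and adversarial, and the estimate for a block of rounds is needed only after that block.
\item We estimate such a sum in one pass with almost-linear memory, even though the true gradient may change arbitrarily from one round to the next (Theorem~\ref{thm:rge}).
\end{itemize}
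Table~\ref{tab:compare} shows the gain in a basic case.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Gradient estimate & Error floor & Rounds & Memory\\
\midrule
Distance-based aggregation \cite{KHJ22,AFG23} & $\sqrt d\,sD$ & --- & $d$\\
Spectral filter on a stored batch \cite{SCV18,DHL19} & $sD$ & $d^2$ & $d^2$\\
Streaming filter, i.i.d.\ outliers only \cite{DKPP22} & $sD$ & $d^3$ & $d$\\
This paper & $sD$ & $d^{1+o(1)}$ & $d^{1+o(1)}$\\
\midrule
Averaging, no adversary & $0$ & $d$ & $d$\\
\bottomrule
\end{tabular}
\caption{Guarantees for reaching excess loss $O(sD)$ on a convex $S$-Lipschitz objective, when $S^2=ds^2$ and $R,\eps$ are constants. The first three rows insert the cited estimators into the subgradient method. Logarithmic factors are omitted.}
\label{tab:compare}
\end{table}

\subsection{Related work}
Distance-based rules such as Krum \cite{BMGS17}, combined with bucketing \cite{KHJ22} or mixing \cite{AFG23}, have squared error $O(\eps S^2)$ in our notation. When the corrupt set is fixed, following each worker over time removes the part of this error that comes from sampling noise \cite{AAL18,KHJ21}. Dorfman et al.\ \cite{DYL24} extend this to a sublinear number of identity changes. We allow a change in every round. Spectral aggregation is used in \cite{SX19,DD20,ZWP23,GDH26}. Those analyses bound the norm of the error in each round and treat it as a bias. With one fresh gradient per worker, that norm can be of order $S/\sqrt R$ even when nobody is corrupt.

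In the centralized setting, \cite{PSBR20,DKK19,GLZW25} combine robust mean estimation with gradient methods. Gao et al.\ \cite{GLZW25} obtain nearly optimal sample complexity for smooth convex risks. They store all sample functions and evaluate them in each iteration, and their floor for non-smooth risks contains the Lipschitz constant. The closest result on memory is that of Diakonikolas et al.\ \cite{DKPP22}. Their streaming method uses $d\polylog d$ memory and $\widetilde O(d^2/\eps)$ new samples per gradient step, drawn i.i.d.\ from a contaminated distribution. Our corruptions are adaptive, and we use only $R$ gradients per step.

We borrow several techniques. Scoring outliers with matrix multiplicative weights is from \cite{DHL19}. Protecting a sketch from adaptivity by keeping unused copies is the sketch switching method of \cite{BJWY20}. Trees of partial estimates appear in \cite{DNPR10,WZ21}. Claim~\ref{claim:poly} analyzes a form of Oja's rule \cite{Oja82}. Recent work shows that this rule can have linear regret with a fixed step size \cite{PCA26b}, and has nearly optimal regret against an oblivious adversary with a random one \cite{PCA26a}. We average over a circle of complex step sizes, an argument inspired by the interpolation method of \cite{SBT17}. Our selection step combines bucketing with Krum. The final conversions to convergence rates follow \cite{Lan12,GL13,CMO23}.

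\subsection{Paper organization}
Section~\ref{sec:setup} defines the model, and Section~\ref{sec:results} presents the algorithm and its guarantees. Section~\ref{sec:rge} constructs the block estimator. Section~\ref{sec:dyadic} shows that block estimates suffice, and Section~\ref{sec:future} lists open problems. The remaining proofs are in the appendices.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm and the operator norm. For symmetric matrices, $\ip AB=\tr(AB)$ and $\preceq$ is the semidefinite order. We put $\|x\|_W^2=x^TWx$. The projection onto a closed convex set $\calK$ is $\Pi_\calK$. For an event $\calE$, we write $\E_\calE[Y]=\E[Y\one_\calE]$. The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the margin $c_0$ defined in Section~\ref{sec:adversary}.

\section{Problem Setup}\label{sec:setup}
Worker $r\in[R]$ has a local loss $F_r$. The master wants to minimize $F=\frac1R\sum_rF_r$ over a closed convex set $\calC\subseteq\R^d$. In round $t$ it broadcasts a point $y_t\in\calC$, and worker $r$ draws a stochastic gradient $g_r(y_t)$. Given the past, these draws are independent, and their laws depend only on $y_t$. We require $\frac1R\sum_r\E g_r(x)=\nabla F(x)$. For non-differentiable convex $F$, the symbol $\nabla F(x)$ denotes this average, which is assumed to be a subgradient. As in \cite{DD20}, convexity and smoothness are only ever asked of $F$.

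\begin{assumption}[Bounded gradient deviations]\label{ass:scatter}
For every $x\in\calC$, the matrix
\[
\Sigma(x)=\frac1R\sum_{r=1}^R\E\big[(g_r(x)-\nabla F(x))(g_r(x)-\nabla F(x))^T\big]
\]
satisfies $\|\Sigma(x)\|\le s^2$ and $\tr\Sigma(x)\le S^2$.
\end{assumption}

\begin{remark}
The matrix $\Sigma(x)$ is the average local covariance plus the covariance of the local gradients across workers. The variance bound $\sigma^2$ and the dissimilarity bound $\kappa^2$ of \cite{DD20} give $S^2\le\sigma^2/b+\kappa^2$. If $\sigma^2$ only bounds the variance in each direction, we may take $s^2=\sigma^2/b+\kappa^2$ and $S^2=d\sigma^2/b+\kappa^2$.
\end{remark}

\subsection{Adversary model}\label{sec:adversary}
The master knows an integer $f\ge1$ such that $\eps:=f/R\le\frac12-c_0$, where $c_0\in(0,\frac12)$ is any fixed constant. The adversary is computationally unbounded and knows the data and the algorithm. In each round, it sees all broadcasts and all true stochastic gradients so far, including the current ones. It then chooses at most $f$ workers and replaces their messages by arbitrary vectors. In \cite{DD20}, the corrupt set must be chosen before the current gradients are seen.

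The master has private coins. The adversary learns about them only through the broadcasts.

\section{Our Results}\label{sec:results}
Let $T=2^J$ with $J\ge1$. The \emph{dyadic blocks} are the intervals obtained by repeatedly halving $[T]$. We denote the first and second halves of a block $I$ by $I_0$ and $I_1$, and we abbreviate the subscript $\{t\}$ to $t$. For each block, the master runs a separate copy of the estimator RGE of Section~\ref{sec:rge}. When the block ends, this copy returns an estimate $\hv_I$ of
\[
v_I=\sum_{t\in I}\alpha_t\nabla F(y_t),
\]
where the weights $\alpha_t\in[0,1]$ are fixed in advance.

Each block has a starting point $z_I$ and a step size $\eta_I$. For $|I|=2^j\ge2$, we set $\beta_j=\frac1J+2^{(j-J)/2}$ and
\begin{equation}\label{eq:tree}
z_{I_0}=z_I,\qquad \eta_{I_0}=\eta_I,\qquad z_{I_1}=\Pi_\calC\big(z_I-\eta_I\hv_{I_0}\big),\qquad \eta_{I_1}=(1+\beta_j)\eta_I .
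\end{equation}
Thus, halfway through a block, the master returns to $z_I$ and replaces all the steps of the first half by one step along their estimated sum. This removes the bias that shorter estimators were unable to detect. Algorithm~\ref{alg:sgd} combines \eqref{eq:tree} with the averaging used in accelerated SGD.

\begin{algorithm}[t]
\caption{Byzantine-Resilient SGD over Dyadic Blocks}\label{alg:sgd}
\begin{algorithmic}[1]
\STATE {\bf Initialize.} Given $x_0\in\calC$ and $\eta>0$, set $z_{[T]}=x_0$, $\eta_{[T]}=\eta$, $\alpha_t=t/T$ and $\tau_t=2/(t+1)$.
\FOR{$t=1$ {\bf to} $T$}
\STATE For each dyadic block $I$ that begins at $t$, longest first, obtain $z_I,\eta_I$ from \eqref{eq:tree} and start a copy of RGE with fresh coins.
\STATE Broadcast $y_t=(1-\tau_t)x_{t-1}+\tau_tz_t$.
\STATE Pass the $R$ received vectors to the $J+1$ running copies of RGE.
\STATE Collect $\hv_I$ for each dyadic block $I$ that ends at $t$.
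\STATE Set $\hz_t=\Pi_\calC(z_t-\eta_t\hv_t)$ and $x_t=(1-\tau_t)x_{t-1}+\tau_t\hz_t$.
\ENDFOR
\STATE {\bf return} $x_T$.
\end{algorithmic}
\end{algorithm}

We use two standard definitions.
\begin{itemize}
\item {\bf $(L,M)$-smoothness:} $F(x)\le F(y)+\ip{\nabla F(y)}{x-y}+\frac L2\|x-y\|^2+M\|x-y\|$ for all $x,y\in\calC$. A function with $L$-Lipschitz gradient is $(L,0)$-smooth. A convex function with subgradients bounded by $G$ is $(0,2G)$-smooth.
\item {\bf Goldstein stationarity:} $\|\nabla F(x)\|_\lambda$ is the distance from $0$ to the convex hull of $\{\nabla F(y):\|y-x\|\le\lambda\}$.
\end{itemize}

\subsection{Convergence results}
Fix a failure probability $\delta\in(0,\frac12]$ and an integer $h\ge2$, which trades memory against rounds. Put
\begin{equation}\label{eq:params}
N=\frac{dRT}{\delta},\qquad \Lambda=(4\ln N)^h,\qquad \tS=\frac{\Lambda S\log_2T}{\sqrt R}.
\end{equation}
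We count operations on real numbers, including the drawing of Gaussians, at unit cost.

\begin{theorem}[Convex and Non-convex]\label{thm:main}
Suppose that Assumption~\ref{ass:scatter} holds, and let $\Delta\ge F(x_0)-\inf_\calC F$. In each case below there is an algorithm that uses at most $T$ rounds and has the following costs. The master stores $dN^{2/h}\polylog N$ numbers besides the current messages. In each round it performs $dRN^{2/h}\polylog N$ operations and at most two projections. For every adversary, there is an event $\calE$ of probability at least $1-\delta$ such that the output $\hx$ satisfies the stated bound.
\begin{itemize}
\item {\bf Convex:} If $F$ is convex and $(L,M)$-smooth, with a minimizer $x^*$ and $\|x_0-x^*\|\le D$, then
\begin{equation}\label{eq:convex}
\E_\calE[F(\hx)-F(x^*)]\lesssim\frac{LD^2}{T^2}+\frac{(M+\tS)D}{\sqrt T}+s\sqrt\eps\,D .
\end{equation}
\item {\bf Strongly-convex:} If $F$ is also $\mu$-strongly convex and $T\ge C\sqrt{1+L/\mu}$, then
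\[
\E_\calE[F(\hx)-F(x^*)]\lesssim\Delta\exp\Big(-\frac{cT}{\sqrt{1+L/\mu}}\Big)+\frac{(M+\tS)^2}{\mu T}+\frac{\eps s^2}{\mu}.
\]
\item {\bf Smooth non-convex:} If $\calC=\R^d$ and $F$ is $(L,0)$-smooth, then
\[
\E_\calE\|\nabla F(\hx)\|^2\lesssim\frac{L\Delta+\tS^2}{T}+\tS\sqrt{\frac{L\Delta}{T}}+\eps s^2 .
\]
\item {\bf Lipschitz non-convex:} If $\calC=\R^d$, $F$ is differentiable and $G$-Lipschitz, $\lambda>0$ and $\delta\le1/T$, then
\[
\E\|\nabla F(\hx)\|_\lambda\lesssim\Big(\frac{\Delta(G+\tS)^2}{\lambda T}\Big)^{1/3}+\frac{G+\tS}{\sqrt T}+s\sqrt\eps .
\]
\end{itemize}
\end{theorem}
The convex case uses Algorithm~\ref{alg:sgd} as written. Appendix~\ref{app:main} describes the other three variants and proves the theorem.

\subsection{Remarks about Theorem~\ref{thm:main}}
\paragraph{Analysis of the approximation error.}
The last term of each bound involves neither $d$, nor $S$, nor any logarithm. A standard example (see \cite{KHJ22}) shows that the last term of \eqref{eq:convex} is necessary. Let $\calC$ be the ball of radius $D$ around $0$ and let $u$ be a unit vector. Give $f$ workers the loss $\pm(s/\sqrt\eps)\ip ux$, with a common sign, and give the others the loss $0$. Assumption~\ref{ass:scatter} holds with $S=s$. If the adversary replaces the nonzero gradients by $0$, the sign is hidden. For one of the two signs, the expected excess loss is then at least $s\sqrt\eps D$. Adding $\frac\mu2\|x\|^2$ and taking $\calC=\R^d$ gives the lower bound $\eps s^2/(2\mu)$ in the same way.

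\paragraph{Convergence rates.}
If $\tS$ is replaced by $S/\sqrt R$, the other terms of \eqref{eq:convex} are the rate of accelerated SGD without an adversary \cite{Lan12}. In high dimensions this rate cannot be improved by methods that query one point per round \cite{NY83}; see also \cite{GLZW25} for the statistical term.

\paragraph{Decoding complexity.}
Let $h$ be of order $\sqrt{\ln N/\ln\ln N}$. Then all overheads, in rounds, time and memory, are $\exp(O(\sqrt{\ln N\ln\ln N}))=N^{o(1)}$. With constant $h$, the overhead in rounds is polylogarithmic, and the overhead in time and memory is an arbitrarily small power of $N$. The workers do exactly what they do in plain SGD. We have not optimized the constants.

\paragraph{Corruption threshold.}
Any constant $\eps<\frac12$ is allowed. At $\eps=\frac12$, the two halves of the workers can report different objectives, and the master cannot tell which half is honest.

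\paragraph{Failure probability.}
The parameter $\delta$ enters only through $N$. By Markov's inequality, the error is at most $a$ times its bound with probability at least $1-\delta-1/a$.

\section{Robust Gradient Estimation (RGE) over a Block}\label{sec:rge}
Fix a block $I$ of $\ell\le T$ consecutive rounds, where $\ell$ is a power of two. We want to estimate $v_I=\sum_{t\in I}\alpha_t\nabla F(y_t)$.

\paragraph{Difficulty of the problem.}
When $R\ll d$, a corrupt vector can be shifted by about $S$ in a harmful direction and still look like honest noise within its round. The attack becomes visible only when that direction recurs. Gradients from different rounds cannot be compared, since their means are unrelated. We therefore look for recurring directions among \emph{differences} of vectors from the same round. Storing the second moment of these differences takes $d^2$ numbers, so we use a random sketch. A sketch may fail on inputs that depend on it, and here such dependence can arise in two ways.

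First, the adversary could learn the sketch from the broadcasts. This is prevented by the following property, which every estimator in Algorithm~\ref{alg:sgd} has.

\begin{definition}
An estimator for the block $I$ is \emph{sealed} if its coins are not used in computing any broadcast up to the end of $I$.
\end{definition}

Second, the filter uses the sketch to choose the vectors that are then inserted into the sketch. We handle this with the following object. A \emph{tracker with horizon $n$} runs for $n$ steps. In step $i$, it outputs a matrix $U_i\succeq0$ with $\tr U_i\le1$, in factored form. It then receives $A_i=\sum_{a\in\calA_i}w_aaa^T$ as a list of weighted vectors. The finite sets $\calA_i\subset\R^d$ are fixed before its coins are drawn. The weights $w_a\ge0$ may be arbitrary functions of $U_1,\dots,U_i$. Put $\gamma(n)=\min\{1,\Lambda/n\}$.

\begin{lemma}[Tracker]\label{lem:tracker}
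Let $n\le N$ be a power of two, and suppose that $\sum_i|\calA_i|\le N^{O(1)}$. There is a tracker for which the following implication holds with probability at least $1-N^{-3}$:
\[
\ip{U_i}{A_i}\le1\ \text{ and }\ \gamma(n)\|A_i\|\le1\ \text{ for all }i\qquad\Longrightarrow\qquad\Big\|\sum_{i=1}^nA_i\Big\|\le37n .
\]
Its memory, its time per step and its time per received vector are $dN^{2/h}\polylog N$.
\end{lemma}
We prove Lemma~\ref{lem:tracker} in Appendix~\ref{app:tracker}. Algorithm~\ref{alg:rge} uses one tracker across the rounds of the block and one inside each round. It does not need to know $s$ or $S$.

\begin{algorithm}[t]
\caption{Robust Gradient Estimation (RGE) for a block $I$ of length $\ell$}\label{alg:rge}
\begin{algorithmic}[1]
\STATE {\bf Initialize.} Let $n$ be the power of two in $[f,2f)$. Set $p=\lceil12c_0^{-2}\ln N\rceil$ and $n_b=\max\{1,\lfloor R/(8f)\rfloor\}$. Set $\hv_I=0$. Start an \emph{outer} tracker with horizon $\ell$.
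\FOR{each round $t\in I$}
\STATE Get $U_t$ from the outer tracker. Start a new \emph{inner} tracker with horizon $n$.
\FOR{each \emph{trial} $i=1,\dots,n$}
\STATE Get $U'$ from the inner tracker, and set $W=U_t+\gamma(\ell)\big(U'+\gamma(n)\Id\big)$.
\STATE Form \emph{candidates} $c_1,\dots,c_{2p}$. Each is the average of $n_b$ vectors received in round $t$, with all indices drawn independently and uniformly from $[R]$.
\STATE Choose a candidate $c^*$ and a set $\calJ\subset[2p]$ of size $p$ that minimize $q=\frac1p\sum_{j\in\calJ}\|c^*-c_j\|_W^2$.
\STATE Set $A=\frac1p\sum_{j\in\calJ}(c^*-c_j)(c^*-c_j)^T$ and $\tA_{t,i}=A/q$, with $\tA_{t,i}=0$ if $q=0$.
\STATE Give $\gamma(\ell)\tA_{t,i}$ to the inner tracker. Add $\alpha_tc^*/n$ to $\hv_I$.
\ENDFOR
\STATE The outer tracker's input for this round is $\frac1{37n}\sum_i\tA_{t,i}$, passed as it is produced.
\ENDFOR
\STATE {\bf return} $\hv_I$.
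\end{algorithmic}
\end{algorithm}

\begin{theorem}[Robust Gradient Estimation]\label{thm:rge}
Suppose that Assumption~\ref{ass:scatter} holds and that Algorithm~\ref{alg:rge} is sealed. There is an event $\calE_I$ of probability at least $1-\frac{\delta}{2T}$ such that
\[
\E_{\calE_I}\|\hv_I-v_I\|^2\lesssim\eps s^2\ell^2+\frac{\Lambda^2S^2\ell}{R}.
\]
The algorithm stores $dN^{2/h}\polylog N$ numbers and performs $dRN^{2/h}\polylog N$ operations per round.
\end{theorem}

\subsection{Matrix concentration}
We need a version of the subset concentration bounds in \cite[Proposition B.1]{CSV17} and \cite[Lemma 1]{DD20} that holds in expectation and has the trace in place of the dimension. Its proof, in Appendix~\ref{app:concentration}, follows their barrier argument, which goes back to \cite{BSS12}.

\begin{lemma}\label{lem:concentration}
Let $\xi_1,\dots,\xi_R$ be independent random vectors such that $\frac1R\sum_r\E\xi_r\xi_r^T$ has norm at most $s^2$ and trace at most $S^2$. Let $X_k=\min_{|\calD|\le k}\|\sum_{r\notin\calD}\xi_r\xi_r^T\|$. Then
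\begin{enumerate}
\item $\E X_k\le11R\big(s^2+\frac{S^2}{k+1}\big)$ for every integer $k\ge0$;
\item $\E\max_{|\calQ|\le k}\|\sum_{r\in\calQ}\xi_r\|^2\lesssim R\big(ks^2+S^2\log^2(2k)\big)$ for every $k\in[R]$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:rge}}
Put $\xi_{t,r}=g_r(y_t)-\nabla F(y_t)$ and $\Gamma=\eps s^2+\Lambda S^2/R$. Let $\E_t$ denote expectation conditioned on everything that happens before the workers sample in round $t$. This includes $y_t$ and $U_t$.

\paragraph{Step 1: the good workers of a round.}
Let $k=\lfloor\min\{f,c_0R/2\}\rfloor$, so that $k+1\ge c_0f$. Remove from $[R]$ the workers corrupted in round $t$ and a set $\calD$ that attains $X_k$ for the vectors $\xi_{t,r}$. Call the remaining set $\calG_t$. At most $\min\{2f,\frac{1-c_0}2R\}$ workers have been removed. Define
\[
\bar\xi_t=\frac1{|\calG_t|}\sum_{r\in\calG_t}\xi_{t,r},\qquad H_t=\bar\xi_t\bar\xi_t^T+\frac{32\eps}{R}\sum_{r\in\calG_t}\xi_{t,r}\xi_{t,r}^T .
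\]
We claim that
\begin{equation}\label{eq:H}
\E_tH_t\preceq56\,\eps\,\Sigma(y_t),\qquad \E_t\|H_t\|\lesssim\Gamma .
\end{equation}
Let $\Xi=\sum_{r\in[R]}\xi_{t,r}$. It has conditional mean zero and independent summands, so $\E_t\Xi\Xi^T\preceq R\,\Sigma(y_t)$. We have $|\calG_t|\bar\xi_t=\Xi-\sum_{r\notin\calG_t}\xi_{t,r}$ and $|\calG_t|\ge R/2$. The Cauchy--Schwarz inequality gives
\[
\bar\xi_t\bar\xi_t^T\preceq\frac8{R^2}\Big(\Xi\Xi^T+2f\sum_{r\in[R]}\xi_{t,r}\xi_{t,r}^T\Big).
\]
Since $1/R\le\eps$, the first part of \eqref{eq:H} follows. Next, part 2 of Lemma~\ref{lem:concentration}, applied to sets of size $2f$, gives $\E_t\|\bar\xi_t\|^2\lesssim\eps s^2+S^2\log^2(4f)/R\lesssim\Gamma$. The second term of $H_t$ has norm at most $32\eps X_k/R$. By part 1, its expectation is $O(\eps s^2+S^2/R)$. This proves \eqref{eq:H}.

\paragraph{Step 2: one trial.}
Call a candidate \emph{good} if all of its indices lie in $\calG_t$. If $n_b=1$, a candidate fails to be good with probability at most $\frac{1-c_0}2$. If $n_b>1$, this probability is at most $2fn_b/R\le\frac14\le\frac{1-c_0}2$. Call a trial \emph{regular} if at least $(1+c_0/2)p$ candidates are good. By Hoeffding's inequality, a trial is irregular with probability at most $e^{-c_0^2p/4}\le N^{-3}$.

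Let $B=\frac1p\sum_{j\text{ good}}(c_j-\nabla F(y_t))(c_j-\nabla F(y_t))^T$. Let $\E_{t,i}$ denote expectation conditioned on everything before the candidates of trial $i$ are drawn. This includes $W$ and $H_t$. Given that a candidate is good, its indices are independent and uniform on $\calG_t$. Since $1/n_b\le16\eps$ and $|\calG_t|\ge R/2$, we obtain
\begin{equation}\label{eq:B}
\E_{t,i}B\preceq2H_t .
\end{equation}
In a regular trial, $\calJ$ contains at least $c_0p/2$ good candidates. Let $\bar c$ be their mean, and set
\[
e_{t,i}=c^*-\bar c,\qquad \nu_{t,i}=\bar c-\nabla F(y_t),\qquad q_{t,i}=q .
\]
In an irregular trial, set these three quantities to zero. Then
\begin{equation}\label{eq:trial}
e_{t,i}e_{t,i}^T\preceq\frac2{c_0}\,q_{t,i}\tA_{t,i},\qquad \nu_{t,i}\nu_{t,i}^T\preceq\frac2{c_0}B,\qquad q_{t,i}\le2\ip WB .
\end{equation}
The first two bounds are Jensen's inequality; note that $q=0$ forces $A=0$, since $W\succ0$. For the third, take any good candidate. Its mean squared $W$-distance to its $p$ nearest candidates is at least $q$, and is at most its mean squared $W$-distance to all good candidates. The average of the latter quantity over the good candidates is twice their variance in $\|\cdot\|_W$, which is at most $2\ip WB$.

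\paragraph{Step 3: the trackers.}
All vectors given to a tracker are differences of two candidates from one trial. Because the estimator is sealed, the messages received during $I$ do not depend on its coins. Fix all randomness except the coins of one tracker. The set of all such differences is then fixed, and their weights depend on these coins only through that tracker's outputs. Hence Lemma~\ref{lem:tracker} applies to each tracker.

Let $\calE_I$ be the event that all trials are regular and that the implication of Lemma~\ref{lem:tracker} holds for all $\ell+1$ trackers. Its complement has probability at most $(n\ell+\ell+1)N^{-3}\le N^{-1}\le\delta/(2T)$.

By construction $\ip W{\tA_{t,i}}\le1$. So the inputs of each inner tracker satisfy both conditions of Lemma~\ref{lem:tracker}, and on $\calE_I$ we get $\gamma(\ell)\|\sum_i\tA_{t,i}\|\le37n$. Together with $\ip{U_t}{\tA_{t,i}}\le1$, this shows that the inputs of the outer tracker satisfy both conditions too. Therefore, on $\calE_I$,
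\begin{equation}\label{eq:spectral}
\Big\|\sum_{t,i}\tA_{t,i}\Big\|\le37^2n\ell,\qquad \hv_I-v_I=\frac1n\sum_{t,i}\alpha_te_{t,i}+\frac1n\sum_{t,i}\alpha_t\nu_{t,i}.
\end{equation}

\paragraph{Step 4: bounding the first sum.}
For a unit vector $u$, \eqref{eq:trial} and the Cauchy--Schwarz inequality give
\[
\Big(\sum_{t,i}|\ip{e_{t,i}}u|\Big)^2\le\frac2{c_0}\Big(\sum_{t,i}q_{t,i}\Big)\Big(\sum_{t,i}u^T\tA_{t,i}u\Big).
\]
So on $\calE_I$ we have $\|\frac1n\sum_{t,i}\alpha_te_{t,i}\|^2\lesssim\frac\ell n\sum_{t,i}q_{t,i}$. By \eqref{eq:B}, \eqref{eq:trial} and $\tr U'\le1$,
\[
\E q_{t,i}\le4\,\E\Big[\ip{U_t}{H_t}+\gamma(\ell)\|H_t\|+\gamma(\ell)\gamma(n)\tr H_t\Big]\lesssim\eps s^2+\gamma(\ell)\Gamma\lesssim\eps s^2+\frac{\Lambda^2S^2}{R\ell}.
\]
The middle step uses \eqref{eq:H}, the fact that $U_t$ is determined before round $t$, and $\gamma(n)\eps\le\Lambda/R$. Summing over the $n\ell$ trials gives the required bound.

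\paragraph{Step 5: bounding the second sum.}
Let $\nu_t=\frac1n\sum_i\nu_{t,i}$. By \eqref{eq:B} and \eqref{eq:trial}, $\E_{t,i}\nu_{t,i}\nu_{t,i}^T\preceq\frac4{c_0}H_t$. Hence $\|\E_{t,i}\nu_{t,i}\|^2\lesssim\|H_t\|$ and $\E_{t,i}\|\nu_{t,i}\|^2\lesssim\tr H_t$. Splitting each $\nu_{t,i}$ into its conditional mean and a martingale difference, we get
\[
\E\|\nu_t\|^2\lesssim\E\|H_t\|+\frac1n\E\tr H_t\lesssim\Gamma .
\]
The first part of \eqref{eq:H} also gives $\E_t\nu_{t,i}\nu_{t,i}^T\preceq C\eps s^2\Id$, so $\|\E_t\nu_t\|^2\lesssim\eps s^2$. The same splitting, now across rounds, yields $\E\|\sum_t\alpha_t\nu_t\|^2\lesssim\eps s^2\ell^2+\ell\Gamma$. This completes the error bound.

\paragraph{Step 6: cost.}
Since $nn_b\le R$, forming all candidates of a round takes $O(dRp)$ operations. A trial computes $O(p^2)$ distances, sorts them, and sends $p$ vectors to each of two trackers. No $d\times d$ matrix is ever formed. The stated costs now follow from Lemma~\ref{lem:tracker} and $n\le R$. \qed

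\section{From Block Estimates to Optimization}\label{sec:dyadic}
The usual analysis of SGD with biased gradients pays for the sum of the norms of the errors. The recursion \eqref{eq:tree} pays only for their squares, as if they were unbiased noise. The reason is the slightly larger step size of each second half, which absorbs the error in its starting point.

Let $v_1,\dots,v_T$ be any vectors and put $v_I=\sum_{t\in I}v_t$. Let the $\hv_I$ be arbitrary. Run \eqref{eq:tree} on a closed convex set $\calK$ in place of $\calC$, with $\eta_{[T]}=\eta$. Define
\[
\Psi_I=\min_{u\in\calK}\Big\{\ip{v_I}u+\frac{\|u-z_I\|^2}{2\eta_I}\Big\},\qquad V_1=\sum_{j=1}^J\frac1{\beta_j}\sum_{|I|=2^j}\|\hv_{I_0}-v_{I_0}\|^2,
\]
where $I$ ranges over dyadic blocks.

\begin{lemma}\label{lem:dyadic}
All step sizes lie in $[\eta,e^5\eta]$. Moreover, for every $u\in\calK$,
\[
\sum_{t=1}^T\big(\Psi_t-\ip{v_t}u\big)\le\frac{\|u-z_{[T]}\|^2}{2\eta}+\frac{e^5\eta}2V_1 .
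\]
\end{lemma}
\begin{proof}
The first statement holds because $\sum_j\beta_j\le1+(1-2^{-1/2})^{-1}<5$. Now fix a block with $|I|=2^j\ge2$. Let $w$ attain $\Psi_I$, and let $z^+=\Pi_\calK(z_I-\eta_Iv_{I_0})$, which attains $\Psi_{I_0}$. By strong convexity,
\[
\Psi_{I_0}\le\ip{v_{I_0}}w+\frac{\|w-z_I\|^2-\|w-z^+\|^2}{2\eta_I}.
\]
The inequality $\|a+a'\|^2/(1+\beta)\le\|a\|^2+\|a'\|^2/\beta$ gives
\[
\Psi_{I_1}\le\ip{v_{I_1}}w+\frac{\|w-z_{I_1}\|^2}{2(1+\beta_j)\eta_I}\le\ip{v_{I_1}}w+\frac{\|w-z^+\|^2}{2\eta_I}+\frac{\|z^+-z_{I_1}\|^2}{2\beta_j\eta_I}.
\]
Projections are nonexpansive, so $\|z^+-z_{I_1}\|\le\eta_I\|\hv_{I_0}-v_{I_0}\|$. Adding the two bounds, we get
\[
\Psi_{I_0}+\Psi_{I_1}\le\Psi_I+\frac{\eta_I}{2\beta_j}\|\hv_{I_0}-v_{I_0}\|^2 .
\]
Sum this over all blocks of length at least two, and bound $\Psi_{[T]}$ by the value of its objective at $u$.
\end{proof}

Suppose now that the estimates come from sealed copies of RGE, and let $\calE$ be the intersection of their events $\calE_I$. Put $V=V_1+\sum_t\|\hv_t-v_t\|^2$. There are $T/2^j$ blocks of length $2^j$, and $1/\beta_j\le\min\{J,2^{(J-j)/2}\}$. Theorem~\ref{thm:rge} therefore gives
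\begin{equation}\label{eq:V}
\E_\calE V\lesssim\sum_{j=0}^J\frac T{2^j}\Big(2^{(J-j)/2}\,\eps s^24^j+J\,\frac{\Lambda^2S^22^j}R\Big)\lesssim\eps s^2T^2+\tS^2T .
\end{equation}
The terms in $\eps s^2$ form a geometric series. This is why the error floor has no logarithm.

\section{Future Work}\label{sec:future}
Our overheads are sub-polynomial, and we do not know whether all three can be made polylogarithmic at once. It would suffice to improve Lemma~\ref{lem:tracker}, since the rest of the proof loses only logarithms. The tracker relies on private coins, and we make no claim about adversaries that can read the master's memory. It would also be useful to build block estimators that exploit higher moments of the gradients. Lemma~\ref{lem:dyadic} would transfer their smaller bias directly to SGD.

\appendix

\section{Proof of Lemma~\ref{lem:tracker}}\label{app:tracker}
If $n\le\Lambda$, the conclusion follows from $\|A_i\|\le1$, and the tracker can output $U_i=0$. So assume that $n>\Lambda$. Let $\Lambda_0=4\ln N$, and let $K$ be the least power of two with $K\ge\max\{N^{1/h},4\Lambda_0\}$. Since $N\ge6$, we have $d(K+1)\le N^4$, and hence $\log_4(d(K+1))\le\Lambda_0$.

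We first build a \emph{learner} that changes its output at most $K$ times. We then combine learners that work at different time scales.

\subsection{A learner with at most $K$ epochs}
Fix $\rho>0$. Let $M_1,\dots,M_{K'}\succeq0$ be the total inputs of $K'\le K$ consecutive epochs. Define matrix polynomials by $P_0(z)=\Id$ and
\begin{equation}\label{eq:poly}
P_k(z)=\Big(\Id+(2z-1)\frac{M_k}\rho\Big)P_{k-1}(z)=\sum_{j=0}^kC_{k,j}z^j .
\end{equation}
Put $\Phi_k=\sum_j\|C_{k,j}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. This is positive because $P_k(\frac12)=\Id$. Put $\bar U_k=\Phi_{k-1}^{-1}\sum_jC_{k-1,j}C_{k-1,j}^T$.

\begin{claim}\label{claim:poly}
If $\|M_k\|\le\rho$ for all $k$, then $\|\sum_kM_k\|\le\frac3{\ln4}\sum_k\ip{\bar U_k}{M_k}+\Lambda_0\rho$.
\end{claim}
\begin{proof}
By Parseval's identity, the mean of $P_k(z)P_k(z)^*$ over the unit circle is $\sum_jC_{k,j}C_{k,j}^T$. For $x\in[0,1]$ and $|z|=1$, convexity gives $|(1-x)+2zx|^2\le1+3x$. So the first factor $Y$ in \eqref{eq:poly} satisfies $Y^*Y\preceq\Id+3M_k/\rho$ on the unit circle. It follows that $\Phi_k\le\Phi_{k-1}(1+3\ip{\bar U_k}{M_k}/\rho)$, and therefore
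\begin{equation}\label{eq:upper}
\Phi_{K'}\le d\exp\Big(\frac3\rho\sum_k\ip{\bar U_k}{M_k}\Big).
\end{equation}

Let $u$ be a unit top eigenvector of $\sum_kM_k$, and put $\theta=\|\sum_kM_k\|/\rho$. Consider the scalar polynomial $\pi(z)=u^TP_{K'}(z/2)u$. Each factor $\Id+(z-1)M_k/\rho$ is a contraction when $|z|=1$, and equals $\Id$ at $z=1$. Hence $|\pi|\le1$ on the unit circle, $\pi(1)=1$ and $\pi'(1)=\theta$.

Hadamard's three-circles theorem states that $\varphi(x)=\ln\max_{|z|=e^x}|\pi(z)|$ is convex. We have $\varphi(0)=0$, and $\varphi(x)\ge\ln|\pi(e^x)|=\theta x+O(x^2)$ as $x\downarrow0$. Convexity then gives $\varphi(x)\ge\theta x$ for all $x>0$. At $x=\ln2$, this says that
\[
2^\theta\le\max_{|z|=1}\|P_{K'}(z)\|\le\sum_j\|C_{K',j}\|\le\sqrt{(K+1)\Phi_{K'}} .
\]
Square this, apply \eqref{eq:upper}, and take logarithms.
\end{proof}

The learner does not store the matrices $C_{k,j}$. It draws independent matrices $Z_1,\dots,Z_K\in\R^{d\times m}$ with i.i.d.\ $\mathcal N(0,1/m)$ entries, and it maintains all products $C_{k,j}Z_{k'}$. By \eqref{eq:poly},
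\[
C_{k,j}Z=C_{k-1,j}Z+\rho^{-1}M_k\big(2C_{k-1,j-1}Z-C_{k-1,j}Z\big),
\]
where coefficients outside the range are zero. The matrix in parentheses is known when epoch $k$ begins. Its product with $M_k$ can therefore be accumulated one input vector at a time. The memory, and the time per vector, are $O(dK^2m)$.

Throughout epoch $k$, the learner outputs the trace-one matrix
\[
\widehat U_k=\frac{\sum_j(C_{k-1,j}Z_k)(C_{k-1,j}Z_k)^T}{\sum_j\|C_{k-1,j}Z_k\|_F^2}.
\]
No output before epoch $k$ uses $Z_k$. Hence $M_1,\dots,M_{k-1}$, and with them all the $C_{k-1,j}$, are independent of $Z_k$.

Let $H\succeq0$ be a fixed matrix of trace one. Then $\tr(Z_k^THZ_k)$ is a convex combination of variables distributed as $\chi_m^2/m$. By Jensen's inequality, it obeys the Chernoff bounds for $\chi^2_m/m$. In particular, it lies in $[\frac12,2]$ except with probability $2e^{-m/11}$. Apply this, after scaling, to $\sum_jC_{k-1,j}^TC_{k-1,j}$. Apply it also to $\sum_jC_{k-1,j}^Taa^TC_{k-1,j}$ for each of the fixed vectors $a$ of epoch $k$. If none of these bounds fails, then $a^T\bar U_ka\le4a^T\widehat U_ka$ for every such $a$. Consequently $\ip{\bar U_k}{M_k}\le4\ip{\widehat U_k}{M_k}$ for \emph{every} choice of nonnegative weights, including weights that depend on $Z_k$. Since $12/\ln4<9$, Claim~\ref{claim:poly} yields
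\begin{equation}\label{eq:level}
\max_k\|M_k\|\le\rho\qquad\Longrightarrow\qquad\Big\|\sum_kM_k\Big\|\le9\sum_k\ip{\widehat U_k}{M_k}+\Lambda_0\rho .
\end{equation}

\subsection{Combining time scales}
Let $h'$ be the least integer with $K^{h'}\ge n$. Then $1\le h'\le\min\{h,\log_2N\}$. Put $n_0=1$ and $n_j=n/K^{h'-j}$ for $j\in[h']$. These are powers of two, and $n_j/n_{j-1}\le K$. Define
\[
\omega_j=2^{j-h'-1},\qquad \rho_0=\frac n\Lambda,\qquad \rho_j=\frac{9n_j}{\omega_j}+\Lambda_0\rho_{j-1}.
\]
At level $j\in[h']$, cut the steps into consecutive intervals of length $n_j$. On each interval, run an independent learner with epochs of length $n_{j-1}$ and with $\rho=\rho_{j-1}$. Let $U_i^{(j)}$ be the output of level $j$ in step $i$. The tracker outputs $U_i=\sum_j\omega_jU_i^{(j)}$, which has trace less than one.

In total, $N^{O(1)}$ Gaussian bounds are used. With $m=O(\log N)$, they all hold with probability at least $1-N^{-3}$. Suppose that they do, and that the inputs satisfy the two conditions of the lemma. We show by induction on $j$ that the inputs of each interval of length $n_j$ sum to a matrix of norm at most $\rho_j$. For $j=0$ this is the second condition. For $j\ge1$, the first condition gives $\ip{U_i^{(j)}}{A_i}\le1/\omega_j$, and \eqref{eq:level} gives the inductive step. Finally, since $K\ge4\Lambda_0$,
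\[
\rho_{h'}=\Lambda_0^{h'}\frac n\Lambda+18n\sum_{j=1}^{h'}\Big(\frac{2\Lambda_0}K\Big)^{h'-j}\le n+36n .
\]
Only $h'$ learners are active at any time, so all costs are $O(dK^2mh')=dN^{2/h}\polylog N$. \qed

\section{Proof of Lemma~\ref{lem:concentration}}\label{app:concentration}
\paragraph{Part 1.}
For $k=0$, use $X_0\le\sum_r\|\xi_r\|^2$. Now let $k\ge1$, and assume that $S>0$. Fix $a\ge e$. Put $\Sigma_r=\E\xi_r\xi_r^T$, $\theta=2aRS^2/(k+1)$ and $Q_0=\theta\Id$. For $r=1,\dots,R$, set
\[
Q_r'=Q_{r-1}+2a\Sigma_r,\qquad u_r=\xi_r^T(Q_r')^{-1}\xi_r .
\]
If $u_r\le\frac12$, keep $\xi_r$ and put $Q_r=Q_r'-\xi_r\xi_r^T$. In this case $Q_r\succ0$ and $\det Q_r=(1-u_r)\det Q_r'$. Otherwise, discard $\xi_r$ and put $Q_r=Q_r'$.

Let $D_r$ be the number of discards so far, and let $Y_r=a^{D_r}/\det Q_r$. We have $(1-u)^{-1}\le1+2au$ for $u\le\frac12$, and $a\le1+2au$ for $u>\frac12$. Also $\det(\Id-A)\le e^{-\tr A}$ for $0\preceq A\preceq\Id$. Thus, with $\bar u_r=\tr((Q_r')^{-1}\Sigma_r)$,
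\[
\frac{Y_r}{Y_{r-1}}\le(1+2au_r)\frac{\det Q_{r-1}}{\det Q_r'}\le(1+2au_r)e^{-2a\bar u_r}.
\]
The conditional mean of $u_r$ given $\xi_1,\dots,\xi_{r-1}$ is $\bar u_r$. So $(Y_r)$ is a supermartingale, and $\E Y_R\le\theta^{-d}$.

Since $Q_R\preceq\theta\Id+2a\sum_r\Sigma_r$, we have $\det Q_R\le\theta^de^{2aRS^2/\theta}=\theta^de^{k+1}$. Hence $\E a^{D_R}\le e^{k+1}$, and $\Pr[D_R>k]\le(e/a)^{k+1}\le(e/a)^2$. Because $Q_R\succ0$, the kept vectors satisfy $\sum\xi_r\xi_r^T\preceq\theta\Id+2a\sum_r\Sigma_r$. We have shown that
\[
\Pr\Big[X_k>2aR\Big(s^2+\frac{S^2}{k+1}\Big)\Big]\le\frac{e^2}{a^2}\qquad\text{for all }a\ge e .
\]
Integrating over $a$ proves part 1, with the constant $4e<11$.

\paragraph{Part 2.}
Let $j^*=\lfloor\log_2k\rfloor$. For $0\le j\le j^*$, let $\calD_j$ attain $X_{2^j-1}$, so that $\calD_0=\emptyset$. Given $\calQ$ with $|\calQ|\le k$, place each $r\in\calQ$ in $\calQ_j$, where $j\le j^*$ is the largest index with $r\notin\calD_j$. Then $\calQ_j\cap\calD_j=\emptyset$. Also $|\calQ_j|\le2^{j+1}$, because $\calQ_j\subseteq\calD_{j+1}$ when $j<j^*$. By the Cauchy--Schwarz inequality,
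\[
\Big\|\sum_{r\in\calQ}\xi_r\Big\|\le\sum_{j=0}^{j^*}\sqrt{2^{j+1}X_{2^j-1}} .
\]
The right-hand side does not depend on $\calQ$. By part 1 and Minkowski's inequality, its $L^2$ norm is at most $\sum_j\sqrt{22R(2^js^2+S^2)}\lesssim\sqrt R\,\big(s\sqrt k+S\log(2k)\big)$. \qed

\section{Convergence Proof of Theorem~\ref{thm:main}}\label{app:main}
Each algorithm below uses fewer than $2T$ copies of RGE. All of them are sealed, and at most $\log_2T+1$ are active at once. Let $\calE$ be the intersection of their events, so that $\Pr[\calE]\ge1-\delta$. The cost bounds follow from Theorem~\ref{thm:rge}.

When we run \eqref{eq:tree} with a shorter horizon $\ell\ge2$, we keep $N$, $\Lambda$ and $\tS$ as in \eqref{eq:params}. Then \eqref{eq:V} reads $\E_\calE V\lesssim\eps s^2\ell^2+\tS^2\ell$.

\subsection{Convex}
Run Algorithm~\ref{alg:sgd} with $\eta=\zeta/T$, where $4e^5L\zeta\le T^2$. Then $L/T\le1/(4\eta_t)$ for all $t$. Write $v_t=\alpha_t\nabla F(y_t)$, $w_t=\|\hz_t-z_t\|$ and $a_t=\sum_{i\le t}\alpha_i$. We have $\tau_t=\alpha_t/a_t$, $\alpha_t\tau_t\le2/T$ and $x_t-y_t=\tau_t(\hz_t-z_t)$. Smoothness at $y_t$, followed by convexity, gives
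\begin{align*}
a_tF(x_t)&\le a_{t-1}\big(F(y_t)+\ip{\nabla F(y_t)}{x_{t-1}-y_t}\big)+\alpha_t\big(F(y_t)+\ip{\nabla F(y_t)}{\hz_t-y_t}\big)+\frac LTw_t^2+Mw_t\\
&\le a_{t-1}F(x_{t-1})+\alpha_tF(x^*)+\ip{v_t}{\hz_t-x^*}+\frac{w_t^2}{2\eta_t}+\eta_tM^2 .
\end{align*}
The point $\hz_t$ minimizes $\ip{\hv_t}u+\|u-z_t\|^2/(2\eta_t)$ over $\calC$. So, for every $u\in\calC$,
\[
\ip{v_t}u+\frac{\|u-z_t\|^2}{2\eta_t}\ge\ip{v_t}{\hz_t}+\frac{w_t^2}{2\eta_t}+\frac{\|u-\hz_t\|^2}{2\eta_t}-\ip{\hv_t-v_t}{u-\hz_t}.
\]
It follows that $\Psi_t\ge\ip{v_t}{\hz_t}+w_t^2/(2\eta_t)-\frac{\eta_t}2\|\hv_t-v_t\|^2$. Substitute this above, sum over $t$, and apply Lemma~\ref{lem:dyadic} with $u=x^*$. Since $a_T\ge T/2$, we obtain on every sample path
\begin{equation}\label{eq:path}
F(x_T)-F(x^*)\le\frac{\|x_0-x^*\|^2}\zeta+e^5\zeta\Big(\frac V{T^2}+\frac{2M^2}T\Big).
\end{equation}
Let $\Upsilon_\ell^2=\eps s^2+(M+\tS)^2/\ell$. By \eqref{eq:V}, $\E_\calE[F(x_T)-F(x^*)]\lesssim D^2/\zeta+\zeta\Upsilon_T^2$. The choice $\zeta=\min\{T^2/(4e^5L),D/\Upsilon_T\}$ proves \eqref{eq:convex}.

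\subsection{Strongly-convex}
Let $\ell_0\ge2$ be the least power of two with $\ell_0^2\ge32e^5L/\mu$. By the hypothesis on $T$, we may assume that $T\ge8\ell_0$. A \emph{stage} runs Algorithm~\ref{alg:sgd} from the previous output, with a horizon $\ell\ge\ell_0$ and with $\zeta=8/\mu$.

Let $\Delta_i$ be $\E_\calE$ of the excess loss after stage $i$. Since $\|x-x^*\|^2\le\frac2\mu(F(x)-F(x^*))$, inequality \eqref{eq:path} gives
\[
\Delta_i\le\frac14\Delta_{i-1}+\frac C\mu\Upsilon_\ell^2 .
\]
First run $T/(2\ell_0)$ stages of length $\ell_0$. They reduce the bound to $4^{-T/(2\ell_0)}\Delta+O(\Upsilon_{\ell_0}^2/\mu)$. Then run one stage of each length $2\ell_0,4\ell_0,\dots,T/4$. The total number of rounds is at most $T$. Each of the later stages divides the earlier error by $4$, while $\Upsilon^2_\ell\le2\Upsilon^2_{2\ell}$. The final bound is therefore $4^{-T/(2\ell_0)}\Delta+O(\Upsilon_T^2/\mu)$. This is the claim, because $\ell_0\lesssim\sqrt{1+L/\mu}$.

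\subsection{Smooth non-convex}
Divide the rounds into blocks of length $\ell$, a power of two. During a block $I$, broadcast a single point $x$ and run RGE with $\alpha_t=1$. Then move to $x^+=x-\hv_I/(L\ell)$. Smoothness gives
\[
F(x^+)\le F(x)-\frac{\|\nabla F(x)\|^2}{2L}+\frac{\|\hv_I-v_I\|^2}{2L\ell^2}.
\]
Let $\hx$ be the point of a uniformly random block. Summing over blocks and applying Theorem~\ref{thm:rge}, we get
\[
\E_\calE\|\nabla F(\hx)\|^2\lesssim\frac{L\Delta\ell}T+\frac{\tS^2}\ell+\eps s^2 .
\]
Take $\ell$ to be the power of two in $[1,T]$ that is closest to $\tS\sqrt{T/(L\Delta)}$.

\subsection{Lipschitz non-convex}
We use the conversion of \cite{CMO23}. Divide the rounds into windows of length $\ell\ge2$, a power of two. In each window, run \eqref{eq:tree} on the ball $\calK$ of radius $\rho=\lambda/\ell$ around the origin, starting from $0$ and with $\alpha_t=1$. In round $t$, draw $\theta_t$ uniformly from $[0,1]$, broadcast $y_t=x_{t-1}+\theta_tz_t$, and set $x_t=x_{t-1}+z_t$. With $v_t=\nabla F(y_t)$, the fundamental theorem of calculus gives
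\begin{equation}\label{eq:ftc}
\E[F(x_t)-F(x_{t-1})]=\E\ip{v_t}{z_t}.
\end{equation}

Fix a window $I$. We have $\Psi_t\ge\ip{v_t}{z_t}-\eta_tG^2/2$. Apply Lemma~\ref{lem:dyadic} with the point $u\in\calK$ that minimizes $\ip{v_I}u$. This gives
\[
\sum_{t\in I}\ip{v_t}{z_t}+\rho\|v_I\|\le\frac{\rho^2}{2\eta}+\frac{e^5\eta}2\big(\ell G^2+V\big).
\]
The left-hand side is also at most $2\rho G\ell$ on every sample path. So the complement of $\calE$ contributes at most $2\rho G\ell\delta\le2\rho G$ to its expectation. Put $\bar G=G+\tS$, and choose $\eta=\rho\,(\ell\bar G^2+\eps s^2\ell^2)^{-1/2}$. By \eqref{eq:V}, the left-hand side then has expectation at most $C\lambda(\bar G/\sqrt\ell+s\sqrt\eps)$.

Every $y_t$ with $t\in I$ lies within distance $\lambda$ of the point $x$ at which the window starts. Hence $\|\nabla F(x)\|_\lambda\le\|v_I\|/\ell=\rho\|v_I\|/\lambda$. Let $\hx$ be the starting point of a uniformly random window. Averaging over windows and using \eqref{eq:ftc}, we get
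\[
\E\|\nabla F(\hx)\|_\lambda\lesssim\frac{\Delta\ell}{\lambda T}+\frac{\bar G}{\sqrt\ell}+s\sqrt\eps .
\]
Let $\ell^*=(\bar G\lambda T/\Delta)^{2/3}$. If $\ell^*\ge2$, take $\ell$ to be the largest power of two not exceeding $\min\{\ell^*,T\}$, which gives the stated bound. If $\ell^*<2$, then $(\Delta\bar G^2/(\lambda T))^{1/3}=\bar G/\sqrt{\ell^*}\ge G/\sqrt2$, so the bound holds at every point. \qed

\end{document}
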